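# Learning on Graph with All Laplacian Normalizations at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering and transductive learning on a graph when the right normalization of the Laplacian is unknown. We show that every weighted graph has one tree, computable in polynomial time, that serves all diagonal normalizations simultaneously. If a partition into $q$ parts has spectral gap above 2 under some normalization, it is obtained exactly by deleting $q-1$ edges of this tree. If its parts are well separated only on average, it is obtained approximately, with an error in each part that is independent of the number and sizes of the other parts. As a consequence, one classifier has error at most $2(q-1)/(n+1)$ from $n$ labels whenever some normalization gives $q$ pure components a gap above 2. The threshold is sharp: at gap 2, no error bound that depends only on $q$ and $n$ beats random guessing.

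## 1 Introduction

Spectral clustering and graph-based semi-supervised learning start by replacing the graph Laplacian $\mathcal L$ with $\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2}$ for a positive diagonal matrix $\mathbf S$. Each $\mathbf S$ has its own normalized cut, its own eigenvectors, and its own notion of well-separated clusters. A partition that is evident under one choice may be invisible under another.

Ando and Zhang [1] proposed to judge this choice by classification error. For labels that are constant on $q$ connected *pure components*, they derived scaling factors that give error $O(q/n)$ from $n$ labels when the cut is close to zero. These factors depend on the unknown components, and their $\mathbf K$-scaling method is an estimate of them. The analysis leaves open whether a learner can do as well as the best normalization without knowing it.

Later recovery guarantees fix the normalization beforehand. Define the gap of a partition, informally, as the algebraic connectivity of its parts divided by the largest weight that a node sends outside its part. For $\mathbf S=\mathbf I$, Ling and Strohmer [13] recover the partition by semidefinite programming when the gap exceeds 4, and they give an analogue for degree scaling. Boedihardjo, Deng and Strohmer [5] show that a gap above 2 makes the partition the unique minimum ratio cut. Approximate recovery under related average conditions is known for degree scaling [14, 16], and powers of the degree have been compared in random graph models [15]. To our knowledge, no earlier method competes with all normalizations.

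We construct from the graph alone, in polynomial time, a tree whose leaves are the nodes and which has the following properties.

- Every partition with gap above 2 under *some* $\mathbf S$ is a pruning of the tree (Theorem 2).
- For *every* $\mathbf S$, every family of clusters that are well separated on average is close to a pruning, with errors measured by $\mathbf S$ (Theorem 3).
- A nearest neighbor rule on the tree attains the rate $q/n$ sought in [1], with no scaling factors or tuning parameters (Theorem 4).

Thus all normalizations that exhibit a gap describe the same hierarchy, and this hierarchy can be found without choosing among them.

Several earlier ideas enter the proof. Returning a tree that has the target clustering as a pruning is due to Balcan, Blum and Vempala [3]. Arranging minimum cuts between highly connected regions in a tree goes back to Gomory and Hu [7] and to the tangles of Robertson and Seymour [18]. Our firm cuts are a metric strengthening of Korhonen's doubly well-linked separations [12]. The algorithms in [8, 12] are exponential in the order of the separations, and clustering with tangles [11] starts from a supplied family of cuts. Trees that approximate all cuts [17] lose a factor that grows with the graph. We handle cuts of arbitrary weight without such a loss by carrying out the non-crossing argument inside a convex relaxation. This follows the method of turning identifiability proofs into algorithms [4], using Sherali–Adams lifting [19] and metrics of negative type [2].

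## 2 Transductive Learning Model

Let $G$ be an undirected graph on a set $V$ of $m\ge2$ nodes, with rational weights $w_{ij}\ge0$. We assume that $G$ is connected; otherwise one builds a tree for each component and joins the trees. Polynomial time refers to $m$ and the bit length of the weights.

Each node $j$ has a fixed label $y_j$. The learner sees $G$ and the labels on a uniformly random set $Z_n$ of $n$ nodes, where $1\le n<m$. Its error is
$$\mathbf{err}=\mathbf E_{Z_n}\frac1{m-n}\sum_{j\notin Z_n}I(\hat y_j\ne y_j).$$
As in [1], a *pure component* is a connected set of nodes on which $y$ is constant.

A *tree on $V$* is a tree whose leaves are the elements of $V$. The leaves on one side of a tree edge form a *tree cut*. A *$q$-pruning* is a partition of $V$ into $q$ nonempty sets obtained by deleting $q-1$ tree edges.

**Lemma 1** *Let $X_1,\dots,X_q\subset V$ be nonempty. Suppose that for all $\ell\ne k$, some tree cut contains $X_\ell$ and is disjoint from $X_k$. Then there is a $q$-pruning $U_1,\dots,U_q$ with $X_\ell\subset U_\ell$.*

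**Proof** The minimal subtrees containing the sets $X_\ell$ are vertex-disjoint. Grow them one vertex at a time until they cover the tree, and delete the $q-1$ edges between them. ■

Given a tree on $V$, order the leaves cyclically by a depth-first tour. The *tree classifier* gives each unlabeled node the label of its closest labeled predecessor. This linearization is taken from [10].

**Lemma 2** *If $y$ differs on at most $t$ nodes from a labeling that is constant on each set of a $q$-pruning, then the tree classifier satisfies*
$$\mathbf{err}\le\frac{2(q-1)}{n+1}+\frac{2t}m.$$

**Proof** By symmetry between training and test nodes, $(n+1)\,\mathbf{err}$ is the expected number of label changes around the cyclic order of $n+1$ random nodes. The tour crosses each deleted edge twice, which accounts for at most $2(q-1)$ changes. Each sampled exceptional node adds at most two. ■

## 3 Normalization and Graph Cut

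Write $w(X,Y)$ for the weight between disjoint sets and $\mathbf{cut}(X)=w(X,X^c)$. For $j\in X$, let $b_X(j)=w(\{j\},X^c)$. We write $b_X(Y)$ and $\mathbf S(Y)$ for the sums of $b_X(j)$ and $\mathbf S_j$ over $Y$. For a scalar or vector-valued function $f$, let
$$\mathcal E_X(f)=\sum_{\{i,j\}\subset X}w_{ij}\|f_i-f_j\|^2.$$
Let $\lambda_{\mathbf S}(X)$ be the second smallest eigenvalue of the $\mathbf S$-normalized Laplacian of the subgraph induced on $X$, with value $\infty$ for a single node. It is the largest constant such that, for all $f$,
$$\mathcal E_X(f)\ge\lambda_{\mathbf S}(X)\min_c\sum_{j\in X}\mathbf S_j\|f_j-c\|^2.\tag{1}$$

### 3.1 Optimal Normalization

**Definition 1** *The gap of a partition $P=\{V_1,\dots,V_q\}$, $q\ge2$, under the scaling $\mathbf S$ is*
$$\mathbf{gap}_{\mathbf S}(P)=\min_\ell\frac{\lambda_{\mathbf S}(V_\ell)}{\max_{j\in V_\ell}b_{V_\ell}(j)/\mathbf S_j}.$$

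The best gap has a description in which $\mathbf S$ does not appear. Let $\sigma(X)\in[0,\infty]$ be the largest constant such that, for all $f$,
$$\mathcal E_X(f)\ge\sigma(X)\min_c\sum_{j\in X}b_X(j)\|f_j-c\|^2.\tag{2}$$
This is the first nontrivial Steklov eigenvalue of $X$ with boundary weights $b_X$. It is positive exactly when $X$ is connected.

**Proposition 1** $\ \sup_{\mathbf S}\mathbf{gap}_{\mathbf S}(P)=\min_\ell\sigma(V_\ell)$.

**Proof** If $b_X(j)\le\theta\mathbf S_j$ on $X$, then (1) gives $\sigma(X)\ge\lambda_{\mathbf S}(X)/\theta$. For the converse we may assume that every part is connected. On each part $X$ take $\mathbf S_j=b_X(j)+t$ with $t>0$. If $c$ is the $b_X$-weighted mean of $f$, then $\sum_{j\in X}\|f_j-c\|^2\le C\mathcal E_X(f)$ for a constant $C$ independent of $f$. Hence $1/\lambda_{\mathbf S}(X)\le1/\sigma(X)+tC$, while $b_X(j)/\mathbf S_j\le1$. Let $t\to0$. ■

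The optimal scaling factor of a node is therefore the weight that it sends across the unknown cut. We will not try to estimate it.

### 3.2 Firm Cuts

Let $\mathcal N$ be the convex cone of *metrics of negative type*. These are the functions $d(i,j)=\|u_i-u_j\|^2$, for Euclidean vectors $u_j$, that satisfy the triangle inequality; zero distances are allowed. The cone contains $d_X(i,j)=|I(i\in X)-I(j\in X)|$ for every $X\subset V$. Put
$$\mathbf{len}_X(d)=\sum_{\{i,j\}\subset X}w_{ij}\,d(i,j).$$

**Definition 2** *Suppose that the weights are integers with total $W$, and let $\epsilon=1/W$. A set $X$ is collapsible if for every $d\in\mathcal N$ there is a node $z\in V$ with*
$$(1+\epsilon)\sum_{j\in X}b_X(j)\,d(j,z)\le\mathbf{len}_X(d).\tag{3}$$
*A nonempty proper subset $T$ of $V$ is a firm cut if $T$ and $T^c$ are both collapsible.*

The following theorem is the algorithmic core of the paper. It is proved in Appendix A.

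**Theorem 1** *For a connected graph with integer weights, one can compute in deterministic polynomial time a tree on $V$ in which every firm cut is a tree cut.*

We apply it after breaking ties. Scale the weights to integers with total $W_0$, and list the edges as $e_1,\dots,e_N$. Set
$$\xi=(2W_0^2)^{-m},\qquad \zeta=\xi/10,\qquad M=2^N/\zeta,\qquad w'_{e_i}=Mw_{e_i}+2^{i-1}.$$
Let $\mathcal T(G)$ be the tree of Theorem 1 for the weights $w'$, and let $\epsilon$ be the reciprocal of their total.

**Lemma 3** *The following hold for the weights $w'$.*

*(a) A set $X$ that had $\sigma(X)>2$ under $w$ has $\sigma(X)\ge2(1+\epsilon)$.*

*(b) Each ratio $\mathbf{cut}(X)/\lambda_{\mathbf S}(X)$ is at most $1.1$ times its value under $w$.*

*(c) Let $T\ne V$ and $g:T\to[0,\infty)$. Suppose that $\mathbf{cut}(T\setminus Y)\ge\mathbf{cut}(T)$ for every level set $Y=\{g>t\}$, $t\ge0$. Then*
$$(1+\epsilon)\sum_{j\in T}b_T(j)g_j\le\sum_{\{i,j\}\subset T}w'_{ij}|g_i-g_j|.$$

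**Proof** We have $Mw\le w'\le(1+\zeta)Mw$, which gives (b).

For (a), assume $|X|\ge2$ and consider, under $w$, the quadratic form
$$\mathbf{cut}(X)\Big(\mathcal E_X(f)-2\min_c\sum_{j\in X}b_X(j)(f_j-c)^2\Big).$$
Its matrix is integral and positive semidefinite, and its kernel consists of the constants. It is dominated by the form $\mathbf{cut}(X)\mathcal E_X$, which has norm at most $2W_0^2$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $(2W_0^2)^{1-m}$. The form is therefore at least $\xi\,\mathbf{cut}(X)\mathcal E_X(f)$, which gives $\sigma(X)\ge2(1+\xi)$ under $w$. Under $w'$ we get $\sigma(X)\ge2(1+\xi)/(1+\zeta)\ge2(1+\zeta)$, and $\zeta\ge\epsilon$.

For (c), distinct edge sets have distinct weights modulo $2^N$. If $Y\ne\emptyset$, then $T$ and $T\setminus Y$ cut distinct edge sets, because $G$ is connected. Hence
$$w'(Y,T\setminus Y)-b_T(Y)=\mathbf{cut}(T\setminus Y)-\mathbf{cut}(T)\ge1\ge\epsilon\, b_T(Y).$$
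Integrate over $t$. ■

### 3.3 Large Gap and Exact Recovery

**Theorem 2** *If a partition $P$ into $q$ parts has $\mathbf{gap}_{\mathbf S}(P)>2$ for some positive diagonal $\mathbf S$, then $P$ is a $q$-pruning of $\mathcal T(G)$.*

**Proof** We use the weights $w'$. By Proposition 1 and Lemma 3(a), every part $C$ has $\sigma(C)\ge2(1+\epsilon)$. Fix distinct parts $A$ and $B$. Let $T$ minimize $\mathbf{cut}(T)$ among unions of parts that include $A$ and exclude $B$. We show that $T$ is collapsible. The same argument applies to $T^c$, so $T$ is firm, and Theorem 1 and Lemma 1 then give the result.

Let $d(i,j)=\|u_i-u_j\|^2$ belong to $\mathcal N$. For each part $C$, inequality (2) gives
$$\sum_{z\in C}\frac{b_C(z)}{\mathbf{cut}(C)}\sum_{j\in C}b_C(j)d(j,z)=2\min_c\sum_{j\in C}b_C(j)\|u_j-c\|^2\le\frac{\mathbf{len}_C(d)}{1+\epsilon}.$$
So there is a node $z_C\in C$ such that, writing $r_j=d(j,z_C)$ for $j\in C$,
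$$(1+\epsilon)\sum_{j\in C}b_C(j)r_j\le\mathbf{len}_C(d).\tag{4}$$

For $j\in C\subset T$, put $g_j=d(z_C,z_A)$. The level sets of $g$ are unions of parts other than $A$, so Lemma 3(c) applies by the minimality of $T$. Let $F$ be the set of edges inside $T$ that join different parts. The triangle inequality gives $d(j,z_A)\le r_j+g_j$ and $|g_i-g_j|\le r_i+d(i,j)+r_j$. Therefore
$$\begin{aligned}(1+\epsilon)\sum_{j\in T}b_T(j)d(j,z_A)&\le(1+\epsilon)\sum_{j\in T}b_T(j)r_j+\sum_{\{i,j\}\in F}w'_{ij}\big(r_i+d(i,j)+r_j\big)\\&\le\sum_{\{i,j\}\in F}w'_{ij}d(i,j)+(1+\epsilon)\sum_{C\subset T}\sum_{j\in C}b_C(j)r_j.\end{aligned}$$
By (4), the last expression is at most $\mathbf{len}_T(d)$. ■

When $\mathbf S$ and $q$ are given, as in [5, 13], the partition itself can be read from the tree. Assume the condition in the form used there: $b_{V_\ell}(j)\le\theta\mathbf S_j$ and $\lambda_{\mathbf S}(V_\ell)>2\theta$ for all $\ell$ and $j\in V_\ell$, with one common $\theta$. Score a tree cut by the maximum, over all nodes $j$, of the weight from $j$ to the opposite side divided by $\mathbf S_j$. A union of parts scores at most $\theta$. A cut that splits a part scores more than $\theta$, by (1) applied to the indicator of the piece with smaller $\mathbf S$-weight. Refining by tree cuts in increasing order of score, until there are $q$ parts, therefore returns $P$.

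### 3.4 Average Separation and Approximate Recovery

The gap is a maximum over nodes, so a few ambiguous nodes can destroy it. The same tree also handles a condition on the total cut of each cluster.

**Definition 3** *The defect of a set $X$ under $\mathbf S$ is $\mathbf{def}_{\mathbf S}(X)=\mathbf{cut}(X)/\lambda_{\mathbf S}(X)$.*

The ratio $\mathbf{def}_{\mathbf S}(X)/\mathbf S(X)$ is the $\mathbf S$-normalized cut of $X$ divided by its internal connectivity.

**Theorem 3** *Let $\mathbf S$ be any positive diagonal matrix. Let $V_1,\dots,V_q$ be disjoint nonempty sets, not necessarily covering $V$, with $\mathbf{def}_{\mathbf S}(V_\ell)\le\mathbf S(V_\ell)/1000$. Then $\mathcal T(G)$ has a $q$-pruning $U_1,\dots,U_q$ such that*
$$\mathbf S(V_\ell\setminus U_\ell)\le3\,\mathbf{def}_{\mathbf S}(V_\ell)\qquad\text{for every }\ell.$$

**Proof** Assume $q\ge2$ and use the weights $w'$. Let $\mu_\ell$ be the probability measure on $V_\ell$ proportional to $\mathbf S$. By (1) and Lemma 3(b), for all $f$,
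$$\mathcal E_V(f)\ge800\,\mathbf{cut}(V_\ell)\operatorname{Var}_{\mu_\ell}(f).\tag{5}$$
For $\ell\ne k$, let $T_{\ell k}$ minimize $\mathbf{cut}(T)$ subject to $\mu_\ell(T)>1/2$ and $\mu_k(T^c)>1/2$. We take $T_{k\ell}=T_{\ell k}^c$.

*Step 1: $T=T_{\ell k}$ is collapsible.* Write $\mu=\mu_\ell$. Since $V_\ell$ is feasible, $\mathbf{cut}(T)\le\mathbf{cut}(V_\ell)$. Let $d(i,j)=\|u_i-u_j\|^2$ belong to $\mathcal N$. Among all $z\in T$ and $\rho\ge0$ for which
$$U=\{j\in T:d(j,z)\le\rho\}$$
has $\mu(U)>1/2$, choose a pair with the smallest $\rho$.

On $T$, let $g_j=\max(d(j,z)-4\rho,0)$, and put
$$r_{ij}=d(i,j)-|g_i-g_j|\ge0,\qquad R=\sum_{\{i,j\}\subset T}w'_{ij}r_{ij}.$$
The function $g$ vanishes on $U$, so removing a level set of $g$ leaves $T$ feasible. Lemma 3(c) and $d(j,z)\le g_j+4\rho$ give
$$(1+\epsilon)\sum_{j\in T}b_T(j)d(j,z)\le\mathbf{len}_T(d)-R+8\rho\,\mathbf{cut}(T).$$
It remains to prove $R\ge8\rho\,\mathbf{cut}(T)$. This is clear if $\rho=0$. Otherwise, rescale and translate so that $\rho=1$ and $u_z=0$.

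Define $f_j=(\psi_j,s_j)$ as follows. If $j\in T$ and $\|u_j\|<2$, let $s_j=\|u_j\|$ and $\psi_j=2\Pi(u_j)-u_j$, where $\Pi$ is the projection onto the unit ball. For every other node let $s_j=2$ and $\psi_j=0$. The reflection $2\Pi-\mathrm{id}$ is 1-Lipschitz, and $\|\psi_j\|=\min(s_j,2-s_j)$.

For an edge inside $T$ we have $\|f_i-f_j\|^2\le2r_{ij}$, by three cases.

- If $s_i,s_j<2$, then $r_{ij}=d(i,j)$, and both components of $f$ are 1-Lipschitz in $u$.
- If $s_i<2=s_j$, the triangle inequality gives $r_{ij}\ge4-s_i^2\ge(2-s_i)^2$. This bounds both $\|\psi_i\|^2$ and $(s_i-s_j)^2$.
- If $s_i=s_j=2$, then $f_i=f_j$.

An edge from $i\in T$ to $j\notin T$ has $\|f_i-f_j\|^2\le s_i^2+(2-s_i)^2\le4$. Hence
$$\mathcal E_V(f)\le2R+4\,\mathbf{cut}(T).\tag{6}$$

Now fix $i\in U$, so that $\psi_i=u_i$ and $s_i\le1$. By the minimality of $\rho$, the set $\{j\in T:d(i,j)<1\}$ has measure at most $1/2$. We claim that every $j$ outside this set has $\|f_i-f_j\|^2\ge1/5$. This is immediate if $s_j=2$. Otherwise $j\in T$ and $\|u_j-\psi_j\|=2\max(s_j-1,0)\le2|s_i-s_j|$, so
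$$1\le\|u_i-u_j\|\le\|\psi_i-\psi_j\|+2|s_i-s_j|\le\sqrt5\,\|f_i-f_j\|.$$
It follows that $\operatorname{Var}_\mu(f)=\frac12\sum_{i,j}\mu(i)\mu(j)\|f_i-f_j\|^2\ge1/40$. By (5) and (6), $20\,\mathbf{cut}(T)\le2R+4\,\mathbf{cut}(T)$, as required.

*Step 2: the pruning.* By Step 1, every $T_{\ell k}$ is firm and is thus a tree cut. Fix $\ell$ and let $X_\ell=\bigcap_{k\ne\ell}T_{\ell k}$. Its complement is the union of the sets $T_{k\ell}$. Two tree cuts are nested, are disjoint, or cover $V$. The last case cannot occur here, because $\mu_\ell(T_{k\ell})<1/2$. So the distinct maximal sets among the $T_{k\ell}$ partition $X_\ell^c$.

Let $D=T_{k\ell}$ be one of them, and let $Y=D\cap V_\ell$. The set $D\setminus Y$ is feasible for the problem that defines $D$. Hence
$$w'(Y,V_\ell\setminus Y)\le w'(Y,D^c)\le w'(Y,D\setminus Y)\le b_{V_\ell}(Y).$$
Since $\mu_\ell(Y)<1/2$, applying (1) to the indicator of $Y$ gives $\mathbf S(Y)\le2b_{V_\ell}(Y)/\lambda_{\mathbf S}(V_\ell)$. Summing over $D$ bounds $\mathbf S(V_\ell\setminus X_\ell)$ by twice the defect under $w'$, which is at most three times the defect under $w$. In particular, $X_\ell\ne\emptyset$. Apply Lemma 1. ■

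## 4 Generalization Analysis

**Theorem 4** *The tree classifier on $\mathcal T(G)$ runs in polynomial time. For every labeling $y$ and every partition $P=\{V_1,\dots,V_q\}$ into pure components, it satisfies*
$$\mathbf{err}\le\frac{2(q-1)}{n+1}+\frac{2000}m\sum_{\ell=1}^q\frac{\mathbf{cut}(V_\ell)}{\lambda_{\mathbf I}(V_\ell)}.\tag{7}$$
*If $\mathbf{gap}_{\mathbf S}(P)>2$ for some $\mathbf S$, which may depend on $y$, then*
$$\mathbf{err}\le\frac{2(q-1)}{n+1}.\tag{8}$$

**Proof** Bound (8) follows from Theorem 2 and Lemma 2. For (7), apply Theorem 3 with $\mathbf S=\mathbf I$ to the components that meet its hypothesis. Each of the others has fewer than $1000\,\mathbf{def}_{\mathbf I}(V_\ell)$ nodes, so (7) is trivial if no component meets it. Give each $U_\ell$ the label of $V_\ell$. This labeling differs from $y$ on at most $1000\sum_\ell\mathbf{def}_{\mathbf I}(V_\ell)$ nodes, and Lemma 2 applies. ■

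The bound in Section 3.4 of [1] requires the size of the component of each node. Its cut term is at least a constant times $n^{-1}\sum_\ell\mathbf{def}_{\mathbf I}(V_\ell)$. Bound (7) needs no such knowledge and replaces this factor $1/n$ by $1/m$.

For reduction to $q$ dimensions, Theorem 6 of [1] gives error at most $16\delta_q(\mathbf S)+32\sqrt{q/n}$ with a known $\mathbf S$. Here $\delta_q(\mathbf S)\ge\|E\|_2/\lambda_{q+1}$, where $E$ is the normalized Laplacian of the edges between components and $\lambda_{q+1}$ is the $(q+1)$-th smallest eigenvalue of the normalized Laplacian of $G$. The diagonal entries of $E$ are $b_{V_\ell}(j)/\mathbf S_j$, and $\lambda_{q+1}\le\min_\ell\lambda_{\mathbf S}(V_\ell)+\|E\|_2$. Hence $\mathbf{gap}_{\mathbf S}(P)\ge1/\delta_q(\mathbf S)-1$. So (8) holds as soon as $\delta_q(\mathbf S)<1/3$ for some $\mathbf S$, which covers every case in which that bound is nontrivial.

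## 5 Examples

### 5.1 The Threshold and the Rates

*The threshold 2 is sharp.* Let $G$ be the hypercube $\{0,1\}^D$, $D\ge2$, with unit weights. Each coordinate splits it into two parts with $\lambda_{\mathbf I}=2$ and all boundary weights equal to 1, so the gap is 2. Any two of these cuts cross, and no tree contains both.

Now label the nodes by a random coordinate, fix $n$, and let $D\to\infty$. On the $n$ training nodes and one test node, the fraction of coordinates that show any given pattern in $\{0,1\}^{n+1}$ converges in probability to $2^{-n-1}$. The Bayes error therefore tends to $1/2$, although $q=2$.

*The rate $q/n$ is optimal.* Let $q\le n\le m/2$. Take $q-1$ cliques of size $\lfloor m/(2n)\rfloor$ and one clique on the remaining nodes. Join them by edges light enough to make the gap exceed 2, and label each clique by a fair coin. A test node in a small clique has no labeled node in its clique with probability at least $1/2$. Every learner thus has expected error at least $(q-1)/(16n)$.

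*The loss in Theorem 3 has optimal order.* Join two hubs to each of $t$ middle nodes by unit edges. Let $\mathbf S_j=1$ on the middle nodes and $\mathbf S_j=1000t$ on the hubs. Every assignment of middle nodes to hubs gives two sets with cut $t$ and $\lambda_{\mathbf S}\ge1$, and so with defect at most $t$. A tree has only $O(t)$ distinct 2-prunings. By Hoeffding's inequality and a union bound, for large $t$ some assignment differs from each of them on at least $t/3$ nodes.

### 5.2 The Standard Normalizations

Join two cliques of size $t$ by a perfect matching, and attach a path of $N$ new nodes to a node $o$ of the first clique. All weights are 1. Let $V_2$ be the second clique and $V_1$ the rest. Proposition 1 gives $\sup_{\mathbf S}\mathbf{gap}_{\mathbf S}=t$.

Testing (1) on $V_1$ with the distance from the first clique gives
$$\mathbf{gap}_{\mathbf S}\le12N^{-2}\max_j\mathbf S_o/\mathbf S_j,$$
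where $j$ ranges over $o$ and the path. The maximum is 1 without normalization and $t+1$ for degree scaling.

For $\mathbf K$-scaling, $\mathbf S_j=1/\bar{\mathbf K}_{jj}$ with $\bar{\mathbf K}=(\alpha\mathbf I+\mathcal L)^{-1}$. We have $\mathbf S_j\ge\alpha$ and $\mathbf S_o\le\alpha+t+1$, so the maximum is at most $t+2$ when $\alpha\ge1$. The effective resistance from $o$ to $j$ is at most $N$, so $\bar{\mathbf K}_{jj}\le2\bar{\mathbf K}_{oo}+2N$. The maximum is therefore at most $2+2N(t+2)$ when $\alpha<1$.

All three scalings thus have gap $O(t/N)$, uniformly in $\alpha$, while (8) applies for every $N$ once $t\ge3$.

## 6 Conclusion

One tree, computed in polynomial time from the unlabeled graph, contains every partition to which some Laplacian normalization gives a gap above 2. It also approximates every family of clusters that some normalization separates well on average. A learner can therefore attain the rate $q/n$ of the best normalization without knowing it, up to the exact threshold at which such a guarantee becomes impossible.

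The running time is a polynomial of high degree, and a practical construction remains to be found. We have not optimized the constant 1000. Our comparison with [1] covers reduction to $q$ dimensions, where $q$ is the number of pure components, but not to a larger number.

## A Proof of Theorem 1

Two firm cuts cannot cross. We prove the stronger fact that a firm cut cannot be crossed even by a solution of a convex relaxation of firmness.

Let $\mathcal N_1=\{d\in\mathcal N:d\le1\}$. Let $\mathcal N_1^*$ be the set of vectors $c$, indexed by unordered pairs of nodes, with $\|c\|_\infty\le1$ and $\langle c,d\rangle\ge0$ for all $d\in\mathcal N$. By the minimax theorem on $\mathcal N_1$ and homogeneity, every collapsible set $X$ has a probability measure $\pi_X$ on $V$ such that
$$\mathbf{len}_X(d)\ge(1+\epsilon)\sum_{p\in V}\pi_X(p)\sum_{v\in X}b_X(v)d(v,p)\qquad\text{for all }d\in\mathcal N.\tag{9}$$
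Both sides of a firm cut are connected. Indeed, if $Y$ were one of several components of a side $X$, then $\mathbf{len}_X(d_Y)=0$, whereas the left side of (3) would be positive for every $z$.

**The relaxation.** Fix a root $r\in V$. A *query* consists of distinct nodes $i,j\ne r$ and a node $k\notin\{i,j\}$, possibly $k=r$. Let $\Omega$ be the set of triples $(x,\mu_0,\mu_1)$ in which $\mu_0,\mu_1$ are probability measures on $V$, and $x\in\{0,1\}^V$ satisfies
$$x_i=x_j=1,\qquad x_k=x_r=0.$$
A *term of type $(a,b)$* is a function on $\Omega$ that is a product of at most $a$ indicators $I(x_v=s)$ and at most $b$ coordinates $\mu_s(z)$. A *pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on the span of the terms of type $(4,2)$, with $\tilde{\mathbf E}1=1$, that is nonnegative on each such term. In particular:

$(*)$ $\tilde{\mathbf E}$ is nonnegative on any nonnegative function of at most four coordinates of $x$, multiplied by at most two coordinates of $\mu_0,\mu_1$.

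For $s\in\{0,1\}$, let $T_s=\{v:x_v=s\}$ and
$$\Phi_s(d)=\mathbf{len}_{T_s}(d)-\sum_z\mu_s(z)\sum_{v\in T_s}b_{T_s}(v)d(v,z).$$
This is a linear combination of terms of type $(2,1)$. The *violation* of $\tilde{\mathbf E}$ is the least $\eta\ge0$ such that
$$\tilde{\mathbf E}\big[h\,\langle c,d_{T_1}\rangle\big]\ge-\eta\quad\text{for all }c\in\mathcal N_1^*\text{ and all }h\text{ of type }(1,1),\tag{10}$$
$$\tilde{\mathbf E}\big[h\,\Phi_s(d)\big]\ge-\eta\quad\text{for all }d\in\mathcal N_1,\ s\in\{0,1\}\text{ and all }h\text{ of type }(2,1).\tag{11}$$
The *value* of the query is the minimum violation of a pseudo-expectation.

**Lemma 4** *Let $A$ be a firm cut with $r\notin A$.*

*(a) If $i,j\in A$ and $k\notin A$, the query has value 0.*

*(b) If $i,k\in A$ and $j\notin A$, it has value at least $\eta_0=1/(24mW^4)$.*

**Proof** Put $B=A^c$. For (a), let $\tilde{\mathbf E}$ be evaluation at the indicator of $A$, with $\mu_1=\pi_A$ and $\mu_0=\pi_B$. Then (10) holds with $\eta=0$ because $d_A\in\mathcal N$, and (11) holds with $\eta=0$ by (9).

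For (b), let $\tilde{\mathbf E}$ have violation $\eta$. For $X\in\{A,B\}$ and $s\in\{0,1\}$, define the following functions on $\Omega$:
$$a_X=w(X\cap T_0,X\cap T_1),\qquad e_s=w(A\cap T_s,B\cap T_s),$$
$$\theta_X=\sum_p\pi_X(p)\sum_sI(x_p\ne s)\,\mu_s(X).$$
Both $\theta_X$ and $1-\theta_X$ are nonnegative combinations of terms of type $(1,1)$, with coefficients summing to at most $2m$. Let $h$ be any term of type $(1,1)$. We derive three inequalities.

First, inequality (9) for $A$ has the form $\langle c,d\rangle\ge0$ with $\|c\|_\infty\le2W$, so (10) applies to $c/(2W)$. We also have
$$\sum_{v\in A}b_A(v)\,|x_v-x_p|\ge\sum_sI(x_p\ne s)\,e_s.$$
This holds separately for each edge between $A$ and $B$, and each comparison involves three coordinates. By $(*)$,
$$\tilde{\mathbf E}[h\,a_A]\ge(1+\epsilon)\sum_p\pi_A(p)\sum_s\tilde{\mathbf E}\big[h\,I(x_p\ne s)\,e_s\big]-2W\eta.\tag{12}$$

Second,
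$$\Phi_s(d_A)=e_s-\mu_s(A)\,b_{T_s}(T_s\cap B)-\mu_s(B)\,b_{T_s}(T_s\cap A).$$
Each difference $b_{T_s}(T_s\cap X)-a_X$ is a nonnegative combination of terms of type $(2,0)$. Apply (11) with $d=d_A$ and multiplier $h\,I(x_p\ne s)$, and then use $(*)$. With $Z=\theta_Aa_B+(1-\theta_A)a_A$, this gives
$$\sum_p\pi_A(p)\sum_s\tilde{\mathbf E}\big[h\,I(x_p\ne s)\,e_s\big]\ge\tilde{\mathbf E}[hZ]-2\eta.\tag{13}$$

Third, $A$ contains a path from $i$ to $k$, and the differences $x_v-x_{v'}$ along it sum to 1. Every edge has weight at least 1, so $a_A-1$ is a sum of nonnegative functions of two coordinates. The same holds for $a_B-1$, using a path from $j$ to $r$ in $B$. By $(*)$,
$$\tilde{\mathbf E}[hZ]\ge\tilde{\mathbf E}[h].\tag{14}$$

Since $a_A-Z=\theta_A(a_A-a_B)$, inequalities (12)–(14) give the first of the following bounds. Exchanging $A$ and $B$ gives the second.
$$\begin{aligned}\tilde{\mathbf E}[h\,\theta_A(a_A-a_B)]&\ge\epsilon\,\tilde{\mathbf E}[h]-6W\eta,\\ \tilde{\mathbf E}[h\,\theta_B(a_B-a_A)]&\ge\epsilon\,\tilde{\mathbf E}[h]-6W\eta.\end{aligned}$$

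Let $\Delta=12mW\eta$. Taking $h=1$ and using $(*)$, we obtain $W\tilde{\mathbf E}[\theta_X]\ge\epsilon-\Delta$ for both $X$. By linearity, we may also take $h=\theta_B$ in the first bound and $h=\theta_A$ in the second, with $\Delta$ in place of $6W\eta$. The two left sides then sum to zero, so
$$2\Delta\ge\epsilon\,\tilde{\mathbf E}[\theta_A+\theta_B]\ge\frac{2\epsilon(\epsilon-\Delta)}W.$$
Hence $\Delta\ge\epsilon^2/(2W)$, which means $\eta\ge\eta_0$. ■

**Lemma 5** *The value of a query can be computed to within $\eta_0/3$ in polynomial time.*

**Proof** We use the ellipsoid method in the following form [9, Section 4.3]. Suppose that a convex body is given with inner and outer balls and a weak membership oracle, and that a convex function can be evaluated to any requested precision. Then the function can be minimized over the body to accuracy $\delta$, in oracle time polynomial in the dimension, the encoding length and $\log(1/\delta)$.

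The bodies $\mathcal N_1$ and $\mathcal N_1^*$ are bounded, and each contains a ball of inverse polynomial radius around the vector whose entries are all $1/2$. Membership in $\mathcal N_1$ consists of linear inequalities and one semidefiniteness test, so we can optimize over it. This yields weak membership for $\mathcal N_1^*$: if $\langle c,d\rangle\ge-\delta$ on $\mathcal N_1$, then $c+\delta\mathbf 1$ is nonnegative on $\mathcal N$. We can therefore optimize over $\mathcal N_1^*$ as well, and so evaluate the violation of any linear functional to any precision.

The violation is convex, with Lipschitz constant polynomial in $m$ and $W$. Eliminate the fixed coordinates of $x$ and one coordinate of each $\mu_s$. In the resulting monomial basis, the pseudo-expectations form an explicit nonempty rational polytope with $O(m^6)$ variables and constraints. It is bounded because $0\le\tilde{\mathbf E}h\le1$ for each term $h$. Minimize the violation over this polytope within its affine hull. ■

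It remains to build the tree, which we do in the manner of [3, 6]. Accept a query if its computed value is below $\eta_0/2$. For distinct $i,j\ne r$, let $s(i,j)$ be the number of nodes $k$ for which the query $(i,j,k)$ is accepted. The query is symmetric in $i$ and $j$, and we solve it once for each unordered pair.

Let $A$ be a firm cut with $r\notin A$. Lemma 4 gives
$$s(i,j)\ge m-|A|\quad\text{for distinct }i,j\in A,$$
$$s(i,j)\le m-|A|-1\quad\text{for }i\in A,\ j\notin A\cup\{r\}.$$
Thus $A$ is a connected component of the graph on $V\setminus\{r\}$ that joins the pairs with $s(i,j)\ge m-|A|$.

As the threshold runs from 0 to $m$, the components of these graphs form a laminar family that contains $V\setminus\{r\}$ and all its singletons. Take the inclusion tree of this family and attach $r$ as a leaf at the top. Every firm cut, or its complement, belongs to the family and is therefore a tree cut. There are $O(m^3)$ queries, so the construction takes polynomial time. ■
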